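\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Pj}{\mathcal P}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\di}{\delta^{(\mathsf i)}}
\newcommand{\ds}{\delta_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{False positives and the mixing time exponent\\
of a Gibbs sampler for variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
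\maketitle

\begin{abstract}
Atchad\'e bounded the warm-start mixing time of the spike-and-slab Gibbs
sampler by a power of the number $p$ of regressors. The exponent grows with the
number of false positives, and its tightness was left open. Let
$\Lambda=p^\ell$ be the factor by which the posterior penalizes one more
variable. Suppose that the design has restricted eigenvalue $\varrho$, that the
target model has posterior mass at least $1/2$, and that the posterior
concentrates on its supersets with at most $k$ false positives. We show that the
factor $\Lambda^k$ in the bound can be replaced by
$\Lambda^{\psi k+O_\varrho(1)}$, where
$\psi=(1-\sqrt\varrho)/(1+\sqrt\varrho)$, and that the coherence and signal
terms can be dropped. A specially chosen dataset attains the slope $\psi$.
For typical data, with fixed $k$, detectable signals and a diffuse slab, an
initial model with $\FP$ false positives costs at most a factor $p^{\FP+o(1)}$.
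Conversely, for a small fixed $\varrho$ and a narrow spike, we construct designs
for which, with high probability, some data-dependent initial model costs a
factor $p^{(\ell/(\ell+1)-\eps)\FP}$. When $\FP\le\ell-1$, the exponent $\FP$ is
the best one that holds for every $\varrho>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A polynomial bound on a mixing time is only as informative as its degree. In
Bayesian variable selection the sampler is usually started from a preliminary
estimate, which may contain all the relevant variables together with some false
positives. Using approximate spectral gaps, Atchad\'e \cite{atchade} bounded the
mixing time of the Gibbs sampler of \cite{gm} from such a start. The exponent of
$p$ in his bound grows linearly with the number of false positives. It also
contains the squared sparsity of the signal and the squared coherence of the
design. Section 4.1 of \cite{atchade} leaves open whether this dependence is
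tight. We show that the linear growth is necessary, although with a smaller
slope, and that the other two terms are not.

To see how false positives can hold the chain, consider a group of irrelevant
columns that nearly cancel. Their sum is short, but it may point in the direction
of the noise. The group then fits the data much better than its subsets do, and
the chain has to cross a barrier to remove it. A restricted eigenvalue condition
limits the cancellation. Our first task is to find the highest barrier that this
condition allows. For a posterior that contracts on models with at most $k$ false
positives, this gives the exact slope in $k$ of the worst-case exponent
(Theorems \ref{thm:upper} and \ref{thm:lower}).

The dataset that attains this slope is chosen adversarially, so our second task
is to treat data drawn from the model. Under mild conditions on the signal, the
exponent is then at most the number $\FP$ of initial false positives (Theorem
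\ref{thm:typ}). A lower bound is harder here, because the design is fixed before
the noise is drawn. It must contain so many cancelling groups that one of them
fits the noise. The groups must also be far enough apart that the chain cannot
escape by exchanging variables. We show that a factor design with order $\log p$
factors meets both requirements. It attains the exponent $\FP$ up to a factor
close to $\ell/(\ell+1)$ or better, where $p^\ell$ is the posterior penalty per
variable (Theorem \ref{thm:factor}).

Most earlier work gives conditions for fast mixing. Yang, Wainwright and Jordan
\cite{ywj} treat a Metropolis--Hastings sampler on a truncated model space, under
a prior penalty that is large compared with the inverse restricted eigenvalue.
Informed samplers are studied in \cite{zhou}, and warm starts on the full space
in \cite{py,cz}. The bounds of \cite{ywj,zhou,cz} rely on the absence of
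secondary modes among sparse models, whereas we measure the effect of such modes.
Other algorithms are available for random designs; see \cite{kstz} and its
references. On the negative side, \cite{ywj} gives a slowly mixing example with
$p=n$, in which the trap is the full model. Barriers among models that miss part
of the signal are studied in \cite{gz} for sparse regression and in \cite{bwz}
for sparse PCA. Our traps have bounded size and miss no signal. To our knowledge,
no lower bound on the exponent in \cite{atchade} in terms of false positives was
known.

Section \ref{sec:paths} contains the combinatorial result behind the slope, Lemma
\ref{lem:path}. Section \ref{sec:sampler} describes the sampler and reduces it to
a chain on models. The four theorems are stated and discussed in Section
\ref{sec:main}, and all proofs are in Section \ref{sec:proofs}.

\section{Deletion paths under a restricted eigenvalue condition}\label{sec:paths}

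A \emph{deletion path} of a finite set $I$ is a sequence of sets that goes from
$I$ to $\emptyset$ by removing one element at a time. A function $F$ on the
subsets of $I$ is \emph{quadratic} if
\[
F(U)=\sum_{i\in U}F(\{i\})+\sum_{\{i,j\}\subseteq U}q_{ij}
\]
for some numbers $q_{ij}$ indexed by pairs of distinct elements. Put
$F_1=\sum_{i\in I}F(\{i\})$. If each element is kept independently with
probability $y$, the mean of $F$ is $y(1-y)F_1+y^2F(I)$. The first lemma finds a
single path that does almost as well as the largest of these means.

\begin{lemma}\label{lem:round}
Let $F$ be quadratic on a nonempty set $I$, and let $\Psi>0$. Suppose that
$y(1-y)F_1+y^2F(I)\le\Psi$ for all $y\in[0,1]$. Then $I$ has a deletion path on
which
\[
F(U)\le\Psi+\frac{\Psi}{|I|}+\frac1{4\Psi}\sum_{i\in I}F(\{i\})^2 .
\]
\end{lemma}
\begin{proof}See Section \ref{pf:round}.\end{proof}

We apply this to the gain in log-likelihood from a set of regressors. For
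$\varrho\in(0,1)$ define
\[
\psi=\frac{1-\sqrt\varrho}{1+\sqrt\varrho},\qquad
c_\varrho=\frac{100}{\varrho(1-\sqrt\varrho)^2},\qquad
E(m)=\min\{m,\ \psi m+c_\varrho\}.
\]

\begin{lemma}\label{lem:path}
Let $|T|=m\ge1$ and $b\in\R^T$. Let $\Sigma\succeq\varrho I$ be a matrix indexed
by $T$ with diagonal entries at most $1$. For $S\subseteq T$ put
$G(S)=\frac12b_S'\Sigma_S^{-1}b_S$, where $\Sigma_S$ is the principal submatrix.
Suppose that $\lambda>0$ and $\lambda_j\in[0,\lambda]$ satisfy
$\max_jG(\{j\})\le\lambda$ and $G(T)\le\sum_{j\in T}\lambda_j$. Then $T$ has a
deletion path on which every $S\ne T$ satisfies
\begin{equation}\label{eq:path}
G(T)-G(S)-\sum_{j\in T\setminus S}\lambda_j\le\lambda\,(E(m)-1).
\end{equation}
\end{lemma}
\begin{proof}See Section \ref{pf:path}.\end{proof}

The left side of \eqref{eq:path} is the fit that is lost, minus the penalty that
is saved, in going from $T$ to $S$. The proof shrinks the least squares
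coefficients by $\sqrt\varrho$ and then thins them. Random thinning is Maurey's
argument \cite{pisier}, and Lemma \ref{lem:round} turns it into a path. Sparse
eigenvalues were used by Das and Kempe \cite{dk} to control the function $G$ in
the analysis of forward selection.

\section{The Gibbs sampler as a chain on models}\label{sec:sampler}

Let $z\in\R^n$ be the response and $X\in\R^{n\times p}$ the design. The noise
variance is known, and we scale it to $1$. A model is a set
$\delta\subseteq\{1,\dots,p\}$. Under the prior, each variable belongs to
$\delta$ independently with odds $p^{-(u+1)}$, where $u>0$. Given $\delta$, the
coefficient vector $\theta$ is $\mathbf N(0,D_\delta)$. The matrix $D_\delta$ is
diagonal, with entries $1/\rho$ on $\delta$ and $\gamma$ elsewhere, where
$0<\gamma<1/(2\rho)$. We write $\Pi$ for the posterior and for its marginals.
With $L_\delta=I_n+XD_\delta X'$,
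\begin{equation}\label{eq:post}
\Pi(\delta)\propto p^{-(u+1)|\delta|}\det(L_\delta)^{-1/2}
e^{-z'L_\delta^{-1}z/2}.
\end{equation}
The law $\nu_\delta$ of $\theta$ given $\delta$ and $z$ is Gaussian, with mean
$D_\delta X'L_\delta^{-1}z$ and covariance at most $D_\delta$. Given $\theta$, the
events $\{j\in\delta\}$ are independent, and their probabilities $q_j$ satisfy
\begin{equation}\label{eq:odds}
\frac{q_j(\theta)}{1-q_j(\theta)}=a\,e^{(1/\gamma-\rho)\theta_j^2/2},
\qquad a=p^{-(u+1)}\sqrt{\gamma\rho}.
\end{equation}

Let $K$ be the kernel of Algorithm 1 of \cite{atchade}. With probability $1/2$ it
keeps $\theta$. Otherwise it draws $\delta$ given $\theta$, and then a new
$\theta$ from $\nu_\delta$. As in \cite{atchade}, we start from $\nu_{\di}$ for
an initial model $\di$, and total variation takes values in $[0,2]$. Put
\[
\mathsf d(N)=\|\nu_{\di}K^N-\Pi\|_\tv .
\]

The models follow the reversible kernel
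$P(\delta,\delta')=\int\Pi(\delta'|\theta)\,\nu_\delta(d\theta)$. Its Dirichlet
form is $\E(h)=\ip{h}{(I-P)h}_\Pi=\PE\,\Var(h(\delta)|\theta)$. Let
$\bar P=(I+P)/2$, and
\[
\E_j(h)=\sum_{\delta\not\ni j}\Pi(\delta)\,\nu_\delta(q_j)\,
\bigl(h(\delta\cup\{j\})-h(\delta)\bigr)^2 .
\]
The sampler can change many variables in one step. The next lemma, which combines
standard tools, lets us consider only single changes.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(i)] $\max_j\E_j(h)\le\E(h)\le\sum_j\E_j(h)$, and $\nu_\delta(q_j)\ge a/2$.
\item[(ii)] $\mathsf d(N)\le\|\bar P^N(\di,\cdot)-\Pi\|_\tv$.
\item[(iii)] If a set of models $\A$ contains $\di$, then
\[
\frac{\mathsf d(N)}2\ge1-\Pi(\A)-\frac{N+1}{\Pi(\di)}\sum_j\E_j(\mathbf 1_\A).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Section \ref{pf:chain}.\end{proof}

\section{The mixing time exponent}\label{sec:main}

We use the assumptions of \cite{atchade}.

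\begin{assumption}\label{H1}
The prior is that of Section \ref{sec:sampler}. The design is non-random, with
$\|X_j\|^2=n$ for all $j$. Under $\PP_\star$, the response is
$\mathbf N(X\theta_\star,I_n)$. The target model is
$\ds=\{j:|\theta_{\star,j}|>\sqrt{\log(p)/n}\}$.
\end{assumption}

\begin{assumption}\label{H2}
There are $\varrho\in(0,1)$ and $s_0\ge|\ds|$ such that
$v'X'L_\delta^{-1}Xv\ge n\varrho\|v\|^2$ whenever $|\delta|\le s_0$ and $v$ has
at most $s_0$ nonzero entries, all outside $\delta$.
\end{assumption}

Let $\D_k=\{\delta\supseteq\ds:|\delta\setminus\ds|\le k\}$ and
$\FP=|\di\setminus\ds|$. Define
\[
t=n\Bigl(\frac1\rho-\gamma\Bigr),\qquad \Lambda=p^{u+1}\sqrt{1+t},\qquad
\tau=\frac1{a\Lambda}.
\]
The number $\Lambda$ is the posterior penalty for one more variable. The number
$\tau$ is our unit of time. It is within a factor $\sqrt2$ of
$(\gamma(n+\rho))^{-1/2}$. For an accuracy $\zeta_0\in(0,1)$, our contraction
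condition is
\begin{equation}\label{eq:C}
\Pi(\ds)\ge\frac12,\qquad \Pi(\D_k^c)\le\frac{\zeta_0^2}2\,\Pi(\di)^2 .
\end{equation}
It forces $\di\in\D_k$.

\begin{remark}\label{rem:source}
Theorem 6 of \cite{atchade} concerns the set $\mathsf E_k$ of responses for which
\[
\Pi(\ds)\ge\tfrac12,\quad \Pi(\D_k^c)\le4p^{-u(k+1)/2},\quad
\max_{\delta\in\D_k,\,j}|X_j'L_\delta^{-1}(z-X\theta_\star)|
\le2\sqrt{(k+1)n\log p}.
\]
It assumes $z\in\mathsf E_k$, $k\le s_0$, $\di\supseteq\ds$, and a condition
equivalent to
\begin{equation}\label{eq:kFP}
p^{u(k+1)/2}\ge320\,\zeta_0^{-2}\,p^{2(u+1)\FP}(1+n\FP/\rho)^{\FP}.
\end{equation}
It bounds the mixing time by a multiple of
\begin{equation}\label{eq:old}
\frac{\log(1/\zeta_0)}{\gamma\rho}\;
p^{(s_\star+2\sqrt{k+1}+\chi)^2/(2\varrho)}\;p^{k(u+1)}(1+nk/\rho)^{k/2}.
\end{equation}
Here $s_\star$ is the sparsity of $\theta_\star$, and $\chi$ is the coherence of
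$X$ times the $\ell_1$ norm of the detectable signal, divided by
$\sqrt{n\log p}$. The last two factors together are at least $\Lambda^k$. These
hypotheses imply \eqref{eq:C}. Indeed, they give
$\Pi(\D_k^c)\le\zeta_0^2\Lambda^{-2\FP}/80$, and
$\Pi(\di)\ge\Lambda^{-\FP}/2$ by \eqref{eq:w} below.
\end{remark}

Our first theorem holds for every response that satisfies \eqref{eq:C}.

\begin{theorem}\label{thm:upper}
Assume H\ref{H1}, H\ref{H2} and \eqref{eq:C}, with $1\le k\le s_0$. Then
$\mathsf d(N)\le\zeta_0$ for all
\[
N\ge8k\Bigl(\frac4{\sqrt\varrho}\Bigr)^{k}
\log\Bigl(\frac{4\Lambda^k}{\zeta_0^2}\Bigr)\;p\,\tau\,
\Lambda^{\min\{k,\ \psi k+c_\varrho\}} .
\]
\end{theorem}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

Both of our examples are built in the following regime.

\begin{assumption}\label{H3}
The numbers $u>0$, $\ell>u+1$ and $C\ge4$ are fixed, and $p\to\infty$. Moreover
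$n\le p$, $n/\log p\to\infty$, $\Lambda=p^{\ell+o(1)}$ and
$p^{-C}\le\gamma\le p^{-4}$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Assume H\ref{H3}. Fix $\varrho\in(0,1)$ and $k\ge2$, and take $\theta_\star=0$
and $\di=\emptyset$. There are designs $X$ and responses $z$ such that, for any
fixed $s_0$ and $\zeta_0$ and all large $p$, the conditions H\ref{H1}, H\ref{H2}
and \eqref{eq:C} hold, and
\[
\mathsf d(N)>\tfrac12\qquad\text{for all }N\le\tau\Lambda^{\psi k}.
\]
Moreover $z\in\mathsf E_{k'}$ for $k'=\lceil k\max(2,\ell/2)\rceil$.
\end{theorem}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

Thus, in the regime H\ref{H3} and for fixed $k\ge2$ and $\zeta_0\le1/2$, the
largest mixing time allowed by H\ref{H1}, H\ref{H2} and \eqref{eq:C} is
\[
\tau\,\Lambda^{\frac{1-\sqrt\varrho}{1+\sqrt\varrho}\,k+O_\varrho(1)},
\]
where the last term is bounded independently of $k$. We now turn to responses
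drawn from $\PP_\star$.

\begin{theorem}\label{thm:typ}
Assume H\ref{H1} and H\ref{H2}, and let $p\to\infty$ with $u$, $\varrho$ and
$1\le k\le s_0$ fixed. Suppose that $\theta_\star$ is supported on $\ds$ and that
$\rho\|\theta_\star\|^2=o(\log p)$. Fix $\eps>0$ and $\zeta_0\in(0,1)$. With
$\PP_\star$-probability tending to one, every $\di$ for which \eqref{eq:C} holds
satisfies
\[
\mathsf d(N)\le\zeta_0\qquad\text{for all }N\ge\tau\,p^{\FP+\eps}.
\]
\end{theorem}
\begin{proof}See Section \ref{pf:typ}.\end{proof}

\begin{theorem}\label{thm:factor}
Assume H\ref{H3}, take $\theta_\star=0$, and let $\eps>0$. There is $\varrho>0$,
depending only on $\ell$ and $\eps$, with the following property. For every fixed
integer $f\ge1$ there are non-random designs that satisfy H\ref{H1} and
H\ref{H2}, for any fixed $s_0$ and all large $p$, and for which:
\begin{enumerate}
\item[(i)] $\PP_\star(z\in\mathsf E_k)\to1$ for every fixed $k\ge0$;
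\item[(ii)] with $\PP_\star$-probability tending to one, there is an initial
model with $\FP=f$ such that
\[
\mathsf d(N)\ge1\quad\text{for all }N\le\tau\,p^{\,e(f)-\eps f},\qquad
e(f)=\max\Bigl\{\frac{\ell f}{\ell+1},\ \min(f,\ell-1)\Bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:factor}.\end{proof}

\subsection{Discussion}

Under H\ref{H3}, condition \eqref{eq:kFP} holds for large $p$ as soon as
$k\ge4\ell\,\FP/u$. So the examples of Theorem \ref{thm:factor} satisfy every
hypothesis of \cite[Theorem 6]{atchade}, and of Theorem \ref{thm:typ}, with high
probability. Since $\varrho$ does not depend on $f$, these hypotheses cannot yield
an exponent that is sublinear in $\FP$.

Consider the smallest exponent that can replace $\FP$ in Theorem \ref{thm:typ}
for all $\varrho>0$. In the regime H\ref{H3} it lies between
$\ell\,\FP/(\ell+1)$ and $\FP$, and it equals $\FP$ when $\FP\le\ell-1$. Since
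$\ell$ can be arbitrarily large, the slope $1$ is the best that holds for all
priors. For a numerical comparison, take $u=1$, $\rho=n^{-1/2}$ and $n=p/10$, as
in the simulations of \cite{atchade}, with $\gamma$ as in H\ref{H3}. Then
$\ell=11/4$. The exponent in \eqref{eq:old} grows by more than $52$ per false
positive, while the best slope for typical data lies between $11/15$ and $1$.

The coherence term in \eqref{eq:old} can make that bound superpolynomial when some
columns are strongly correlated. Theorem \ref{thm:upper} shows that, once the
posterior contracts, correlations enter the worst-case bound only through
$\varrho$. The reason is that \eqref{eq:old} uses the overlap of the normalized
laws $\nu_\delta$ and $\nu_{\delta\cup\{j\}}$, which can be tiny. The weight of
the corresponding edge in Lemma \ref{lem:chain} is never below $a\Pi(\delta)/2$.

The lower bounds have limits. Both use a narrow spike. The response in Theorem
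\ref{thm:lower} is not typical under $\PP_\star$. That theorem gives the exact
slope under \eqref{eq:C}; under the stronger condition $z\in\mathsf E_k$ it gives
the slope up to the factor $\max(2,\ell/2)$. The slow initial model in Theorem
\ref{thm:factor} depends on the data, and we do not claim that the lasso selects
it. For typical data we have not determined the exact exponent when
$\FP>\ell-1$, nor its dependence on $\varrho$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:round}}\label{pf:round}

Taking $y=1$ gives $F(I)\le\Psi$, which settles the case $|I|=1$. Let
$M=|I|\ge2$ and $s=\max(F_1,2\Psi)$. We have
\begin{equation}\label{eq:FI}
F(I)\le s-\frac{s^2}{4\Psi}.
\end{equation}
If $s=2\Psi$, this says $F(I)\le\Psi$. Otherwise it is the hypothesis at
$y=2\Psi/F_1$.

Put $v_i=F(\{i\})+(s-F_1)/M$ and $v(U)=\sum_{i\in U}v_i$, so that $v(I)=s$. Define
\[
J(U)=F(U)+(s-F_1)\frac{|U|(M-|U|)}{M(M-1)}-v(U)
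+\frac{v(U)^2-\sum_{i\in U}v_i^2}{4\Psi}.
\]
This function is quadratic and vanishes on singletons, so it is a sum over the
pairs in $U$. Hence
\[
\sum_{i\in U}J(U\setminus\{i\})=(|U|-2)\,J(U).
\]
By \eqref{eq:FI}, $J(I)\le0$. We can therefore delete the elements one at a time
while keeping $J\le0$. Since $s\ge F_1$, on this path
\[
F(U)\le v(U)-\frac{v(U)^2}{4\Psi}+\frac1{4\Psi}\sum_{i\in I}v_i^2
\le\Psi+\frac1{4\Psi}\sum_{i\in I}v_i^2 .
\]
Finally, $\sum_iv_i^2=\sum_iF(\{i\})^2+(s^2-F_1^2)/M$, and
$s^2-F_1^2\le4\Psi^2$. \qed

\subsection{Proof of Lemma \ref{lem:path}}\label{pf:path}

Decreasing the $\lambda_j$ only increases the left side of \eqref{eq:path}. So we
may assume that $\sum_j\lambda_j=G(T)=:g$, and then $g\le m\lambda$. The left
side becomes $\sum_{j\in S}\lambda_j-G(S)$. For $S\ne T$ this is at most
$(m-1)\lambda$. It remains to find a path on which it is at most
$\lambda(\psi m+c_\varrho-1)$.

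Write $\Sigma$ as the Gram matrix of vectors $Z_j$. Put $\beta=\Sigma^{-1}b$ and
$x=\sum_j\beta_jZ_j$. Then $\ip{Z_j}{x}=b_j$, $\|x\|^2=2g$, and
\begin{equation}\label{eq:var}
G(S)=\max\bigl\{\ip{v}{x}-\tfrac12\|v\|^2:\ v\in\mathrm{span}(Z_j,\,j\in S)\bigr\}.
\end{equation}
Let $r=\sqrt\varrho$ and $\alpha_j=\frac12\|r\beta_jZ_j\|^2$. The assumptions on
$\Sigma$ give $\sum_j\alpha_j\le\varrho\|\beta\|^2/2\le g$.

\medskip\noindent\emph{Splitting the long vectors.}
Put $H=16\lambda/(r^2(1-r^2))$ and $m_j=\max(1,\lceil\alpha_j/H\rceil)$. Split
$r\beta_jZ_j$ into $m_j$ equal pieces. Let $I$ be the set of pieces, $x_i$ the
vector of piece $i$, and $j(i)$ its index. Then $\sum_{i\in I}x_i=rx$. Since
$\alpha_j\ge H(m_j-1)$, the number $e=|I|-m$ of extra pieces satisfies
\begin{equation}\label{eq:pieces}
e\le\frac{m\lambda}H\le m,\qquad
\sum_{i\in I}\frac{\|x_i\|^2}2=\sum_j\frac{\alpha_j}{m_j}\le g-\frac{He}2,\qquad
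\max_i\frac{\|x_i\|^2}2\le H .
\end{equation}
For $U\subseteq I$ let $x_U=\sum_{i\in U}x_i$, and consider the quadratic function
\[
F(U)=\sum_{i\in U}\lambda_{j(i)}-\ip{x_U}{x}+\tfrac12\|x_U\|^2 .
\]
If $S=\{j(i):i\in U\}$, then $\sum_{j\in S}\lambda_j-G(S)\le F(U)$ by
\eqref{eq:var}. A deletion path of $I$ induces one of $T$, so it is enough to
bound $F$ along a deletion path of $I$.

\medskip\noindent\emph{The hypothesis of Lemma \ref{lem:round}.}
By \eqref{eq:pieces} and $g\le m\lambda$,
\[
F(I)\le m\lambda(1-r)^2+e\lambda,\qquad
F_1\le2m\lambda(1-r)+e\lambda-\frac{He}2 .
\]
Hence, for $y\in[0,1]$,
\[
y(1-y)F_1+y^2F(I)\le m\lambda\psi-m\lambda(1-r^2)\Bigl(y-\frac1{1+r}\Bigr)^2
+ey\Bigl(\lambda-\frac{H(1-y)}2\Bigr).
\]
If $1-y\ge r/4$, the last term is nonpositive. If $1-y<r/4$, then
$y-1/(1+r)\ge r/4$. In that case the subtracted term is at least
$m\lambda^2/H\ge e\lambda$, which is at least the last term. So the hypothesis
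holds with $\Psi=m\lambda\psi$.

\medskip\noindent\emph{The error term.}
Applying \eqref{eq:var} to $\pm x_i$ gives
$|\ip{x_i}{x}|\le\lambda+\|x_i\|^2/2$. Therefore
$|F(\{i\})|\le2(\lambda+\|x_i\|^2/2)$. Using \eqref{eq:pieces} and
$\lambda\le H$, we get
\[
\sum_{i\in I}F(\{i\})^2\le8H\sum_{i\in I}\Bigl(\lambda+\frac{\|x_i\|^2}2\Bigr)
\le24Hm\lambda .
\]
Lemma \ref{lem:round} now gives a path on which
\[
F\le m\lambda\psi+\lambda+\frac{6H}\psi
=\lambda\Bigl(\psi m+1+\frac{96}{r^2(1-r)^2}\Bigr)
\le\lambda(\psi m+c_\varrho-1).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{pf:chain}

The form $\E_j(h)$ is the mean conditional variance of $h(\delta)$ given $\theta$
and $\delta\setminus\{j\}$. Further conditioning reduces a mean conditional
variance, so $\E_j\le\E$. The upper bound in (i) is the Efron--Stein inequality
\cite{es} for the product measure $\Pi(\cdot|\theta)$. By \eqref{eq:odds},
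$q_j\ge a/(1+a)\ge a/2$.

By induction,
$\nu_\delta K^N=\sum_{\delta'}\bar P^N(\delta,\delta')\nu_{\delta'}$, which gives
(ii). Drawing a model given $\theta$ cannot increase total variation, so
$\mathsf d(N)\ge\|\bar P^NP(\di,\cdot)-\Pi\|_\tv$. In stationarity, one step of
$P$ or $\bar P$ goes from $\A$ to $\A^c$ with probability at most
$\E(\mathbf 1_\A)$. A union bound over the steps gives
$\Pi(\di)\,\bar P^NP(\di,\A^c)\le(N+1)\E(\mathbf 1_\A)$. Together with (i), this
proves (iii). \qed

\subsection{Preliminary remarks on the posterior}\label{pf:prelim}

For $T$ disjoint from $\ds$, put $w(T)=\Pi(\ds\cup T)/\Pi(\ds)$. Let
\[
Y=\frac{L_{\ds}^{-1/2}X}{\sqrt n},\qquad \tilde z=L_{\ds}^{-1/2}z,\qquad
\Sigma=\frac{I+tY'Y}{1+t},\qquad b=\sqrt{\frac t{1+t}}\;Y'\tilde z,
\]
and $G(T)=\frac12b_T'\Sigma_T^{-1}b_T$. We have
$L_{\ds\cup T}=L_{\ds}^{1/2}(I+tY_TY_T')L_{\ds}^{1/2}$. So \eqref{eq:post} and the
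Woodbury identity give
\[
w(T)=\Lambda^{-|T|}\det(\Sigma_T)^{-1/2}e^{G(T)},
\]
as in \cite[Section 5.4]{atchade}. The diagonal entries of $\Sigma$ are at most
$1$, and H\ref{H2} gives $\Sigma_T\succeq\varrho I$ when $|T|\le s_0$. For such
$T$ it follows that
\begin{equation}\label{eq:w}
w_0(T)\le w(T)\le\varrho^{-|T|/2}w_0(T),\qquad
\text{where }w_0(T)=\Lambda^{-|T|}e^{G(T)}\ge\Lambda^{-|T|}.
\end{equation}

The next three facts are used in the examples. Assume H\ref{H3} and
$\theta_\star=0$. Then $t\to\infty$ and $\|\gamma XX'\|\le\gamma np\le p^{-2}$.
Let $\Pj_S$ be the orthogonal projector on the span of the columns $X_j$,
$j\in S$.

First, $L_\delta\preceq(1+p^{-2})I+X_\delta X_\delta'/\rho$, so that
$L_\delta^{-1}\succeq(I-\Pj_\delta)/(1+p^{-2})$. Hence H\ref{H2} holds if
\begin{equation}\label{eq:RE}
X_S'X_S\succeq n\varrho(1+p^{-2})I\qquad\text{whenever }|S|\le2s_0 .
\end{equation}

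Second, $\Sigma-X'X/n\to0$ uniformly over the entries. If \eqref{eq:RE} holds for
every fixed $s_0$, then uniformly over sets $S$ of bounded size,
\begin{equation}\label{eq:approx}
w(S)=p^{-\ell|S|+o(1)}e^{G(S)},\qquad
\sqrt{2G(S)}=(1+o(1))\|\Pj_Sz\|+O(p^{-2}\|z\|).
\end{equation}

Third, if $\|z\|^2\le2n$, then uniformly over $\delta$ and $j\notin\delta$,
\begin{equation}\label{eq:birth}
\nu_\delta(q_j)=O\bigl(a\sqrt{\log p}\bigr).
\end{equation}
To see this, note that under $\nu_\delta$ the variable $\theta_j/\sqrt\gamma$ is
Gaussian. Its variance is at most $1$, and its squared mean is at most
$\gamma n\|z\|^2\le2p^{-2}$. For $\beta\in(0,1)$ we have
$q_j\le(ae^{\theta_j^2/(2\gamma)})^\beta$, and so
\[
\nu_\delta(q_j)\le a^\beta(1-\beta)^{-1/2}\exp\bigl(p^{-2}/(1-\beta)\bigr).
\]
Take $\beta=1-1/\log p$, and use $\log(1/a)=O(\log p)$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

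We use canonical paths \cite{dstroock,sinclair}. Up to $p^k$ paths may share an
edge, so a bound on the barrier of each path is not enough. We deal with this by
subtracting from the penalty of each variable the information needed to specify
it.

\medskip\noindent\emph{The paths.}
Let $\lambda=\log\Lambda$. Since $\Pi(\ds)\ge1/2$, the numbers $w_0(T)$ with
$1\le|T|\le k$ sum to at most $1$. In particular $G(\{j\})\le\lambda$ for all
$j\notin\ds$. Fix $1\le m\le k$. Let $\mu$ be the probability proportional to
$w_0$ on the sets $T=\{j_1<\dots<j_m\}$ disjoint from $\ds$. Then $\mu\ge w_0$.
Put
\[
\kappa_{j_i}(T)=\max\bigl\{\mu(j_i|j_1,\dots,j_{i-1}),\,1/p\bigr\},\qquad
\lambda_j=\lambda+\log\kappa_j(T).
\]
We have $\lambda_j\in[0,\lambda]$ and
$\sum_{j\in T}\lambda_j\ge m\lambda+\log\mu(T)\ge G(T)$. Assign to $T$ the
deletion path of Lemma \ref{lem:path}. Every $S\ne T$ on it satisfies
\[
\frac{w_0(T)}{w_0(S)}\le\Lambda^{E(k)-1}\prod_{j\in T\setminus S}\kappa_j(T).
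\]

\medskip\noindent\emph{The congestion.}
Fix $S$, and sum this product over the sets $T\supseteq S$ of size $m$. There are
at most $2^m$ choices for the positions of $S$ in $T$. Given the positions, sum
over the remaining indices from the last to the first. Each of these sums is at
most $2$, so the total is at most $4^m$. Summing over $m$ and using \eqref{eq:w},
we obtain
\begin{equation}\label{eq:cong}
\sum_{T\ne S:\ S\text{ is on the path of }T}\Pi(\ds\cup T)
\le2(4/\sqrt\varrho)^k\Lambda^{E(k)-1}\,\Pi(\ds\cup S).
\end{equation}
Let $h$ be a function of the model with values in $[0,1]$. Apply the
Cauchy--Schwarz inequality along each path, then \eqref{eq:cong}, then Lemma
\ref{lem:chain}(i). This gives
\[
\sum_{\delta\in\D_k}\Pi(\delta)\bigl(h(\delta)-h(\ds)\bigr)^2
\le2k(4/\sqrt\varrho)^k\Lambda^{E(k)-1}\,\frac2a\sum_j\E_j(h)\le B\,\E(h),
\]
where $B=4k(4/\sqrt\varrho)^kp\,\tau\Lambda^{E(k)}\ge1$. Therefore
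\begin{equation}\label{eq:wpi}
\Var_\Pi(h)\le B\,\E(h)+\Pi(\D_k^c).
\end{equation}

\medskip\noindent\emph{Mixing.}
We conclude as in \cite[Lemma 1]{atchade}. The function
$h_N=\bar P^N\mathbf 1_{\{\di\}}$ takes values in $[0,1]$, and $h_N/\Pi(\di)$ is
the density of $\bar P^N(\di,\cdot)$. Since $\bar P^2\preceq\bar P$, we have
$\Var_\Pi(h_{N+1})\le\Var_\Pi(h_N)-\E(h_N)/2$. Iterating with \eqref{eq:wpi}, and
using Lemma \ref{lem:chain}(ii),
\[
\mathsf d(N)^2\le\frac{\Var_\Pi(h_N)}{\Pi(\di)^2}
\le\frac{\Pi(\D_k^c)}{\Pi(\di)^2}+\frac{e^{-N/(2B)}}{\Pi(\di)}
\le\frac{\zeta_0^2}2+2\Lambda^ke^{-N/(2B)} .
\]
This is at most $\zeta_0^2$ when $N\ge2B\log(4\Lambda^k/\zeta_0^2)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Let $T=\{1,\dots,k\}$, $\varrho'=\varrho(1+p^{-2})$ and $c=(1-\varrho')/(k-1)$.
Choose the first $k$ columns so that
\[
X_T'X_T/n=(1+c)I-c\mathbf 1\mathbf 1'.
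\]
The smallest eigenvalue of this matrix is $\varrho'$. Choose the other columns
orthogonal to the first $k$, of norm $\sqrt n$, and with pairwise correlations
tending uniformly to zero. Independent uniform directions have this property with
high probability, because $n/\log p\to\infty$. Then \eqref{eq:RE} holds for any
fixed $s_0$ and large $p$.

Let $z$ be the positive multiple of $\sum_{j\in T}X_j$ for which $w(T)=1/2$. By
\eqref{eq:approx}, $\|z\|^2=(2+o(1))k\log\Lambda$. For $S\subseteq T$ of size
$m=yk$,
\[
\frac{\|\Pj_Sz\|^2}{\|z\|^2}=\frac{y\varrho'}{1-c(m-1)}
\le\frac{y\varrho'}{1-(1-\varrho')y}.
\]
It follows that
\begin{equation}\label{eq:phi}
w(S)\le\Lambda^{-k\varphi(y)+o(1)},\qquad
\varphi(y)=y-\frac{y\varrho}{1-(1-\varrho)y}.
\end{equation}
The function $\varphi$ is concave, vanishes at $0$ and $1$, and is positive in
between. At $y_*=1/(1+\sqrt\varrho)$ it equals $\psi$.

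Let $S\subseteq T$ and let $B$ be disjoint from $T$. By orthogonality,
\eqref{eq:post} gives $w(S\cup B)=w(S)w(B)$ and $w(B)\le p^{-(u+1)|B|}$. So
$\delta\cap T$ and $\delta\setminus T$ are independent under $\Pi$, and for large
$p$ and all $i\ge0$,
\[
\Pi(\D_{k+i}^c)\le\Pi(|\delta\setminus T|>i)\le2p^{-u(i+1)} .
\]
Together with \eqref{eq:phi}, this shows that $\Pi(\emptyset)\to2/3$ and
$\Pi(T)\to1/3$. It also proves \eqref{eq:C} and, since $k'\ge2k$, the first two
conditions of $\mathsf E_{k'}$. The third follows from
$|X_j'L_\delta^{-1}z|\le\sqrt n\,\|z\|$ and $2k\ell<4(k'+1)$.

Now take $m=\lfloor ky_*\rfloor$, so that $1\le m<k$. By concavity,
\[
k\varphi(m/k)\ge m\psi/y_*\ge\psi k-1+\sqrt\varrho .
\]
Let $\A=\{\delta:|\delta\cap T|\le m\}$. It contains $\emptyset$, and
$\Pi(\A)\to2/3$. By \eqref{eq:birth} and \eqref{eq:phi},
\[
\sum_j\E_j(\mathbf 1_\A)=O\bigl(a\sqrt{\log p}\bigr)\,\Pi(|\delta\cap T|=m)
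\le\tau^{-1}\Lambda^{-\psi k-\sqrt\varrho+o(1)} .
\]
Lemma \ref{lem:chain}(iii) gives $\mathsf d(N)\ge2/3-o(1)$ for all
$N\le\tau\Lambda^{\psi k}$. \qed

\subsection{Proof of Theorem \ref{thm:typ}}\label{pf:typ}

We may assume that $\eps<u$.

\medskip\noindent\emph{The mass of each level.}
Write $\tilde z=L_{\ds}^{-1/2}X\theta_\star+\xi$. The vector $\xi$ is centered
Gaussian with covariance at most $I$. The first term has squared norm at most
$\rho\|\theta_\star\|^2$, because $L_{\ds}\succeq I+X_{\ds}X_{\ds}'/\rho$. Let
$g_T$ be half the squared norm of the projection of $\xi$ on the span of $Y_T$.
The gain $G(T)$ is at most the same quantity for $\tilde z$. So for fixed
$\beta\in(0,1)$,
\[
G(T)\le\frac{g_T}\beta+\frac{\rho\|\theta_\star\|^2}{2(1-\beta)},\qquad
\PE_\star e^{\beta g_T}\le(1-\beta)^{-|T|/2}.
\]
By Markov's inequality, with probability tending to one,
$\sum_{|T|=m}e^{\beta g_T}\le p^m\log p$ for all $1\le m\le k$. Moreover
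$\sum_Te^{g_T/\beta}\le(\sum_Te^{\beta g_T})^{1/\beta^2}$. Taking $\beta$ close to
$1$ and using \eqref{eq:w}, we get on this event, for large $p$,
\begin{equation}\label{eq:level}
\sum_{|T|=m}w(T)\le p^{\eps/2}(p/\Lambda)^m,\qquad1\le m\le k .
\end{equation}
From now on assume \eqref{eq:level} and \eqref{eq:C}. Since $p/\Lambda\le p^{-u}$,
we have $2(1-\Pi(\ds))\le\zeta_0^2+o(1)$.

\medskip\noindent\emph{The time to reach $\ds$.}
Let $\mathsf H$ be the hitting time of $\ds$ for the chain $\bar P$. Let
$\Gamma(\delta,\delta')$ be the expected number of visits to $\delta'$ before
$\mathsf H$, starting from $\delta$, divided by $\Pi(\delta')$. This is the kernel
of the inverse of $I-\bar P$ on the functions that vanish at $\ds$. It is
therefore symmetric, and
\[
R(\delta):=\Gamma(\delta,\delta)
=\sup\bigl\{2h(\delta)^2/\E(h):\ h(\ds)=0,\ h\ne0\bigr\}.
\]
The strong Markov property and symmetry give
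$\Gamma(\delta,\delta')\le\min\{R(\delta),R(\delta')\}$.

Let $|T|=m$ with $1\le m\le k$, and take any deletion path of $T$. By
\eqref{eq:w}, the smaller model of each edge has mass at least $\Lambda^{1-m}/2$.
By Lemma \ref{lem:chain}(i), each squared increment of $h$ along the path is at
most $4\Lambda^{m-1}\E(h)/a$. Hence $R(\ds\cup T)\le8k^2\tau\Lambda^m$.

Now $\PE_{\di}\mathsf H=\sum_\delta\Pi(\delta)\Gamma(\di,\delta)$. The models
outside $\D_k$ contribute at most $\Pi(\D_k^c)R(\di)\le\Pi(\di)R(\di)$, which is
the contribution of $\di$ itself. By \eqref{eq:level},
\[
\PE_{\di}\mathsf H\le16k^2\tau\,p^{\eps/2}\sum_{m=1}^k
\Bigl(\frac p\Lambda\Bigr)^m\Lambda^{\min(m,\FP)}
\le16k^3\tau\,p^{\FP+\eps/2}.
\]
A chain started at $\ds$ stays within distance $2(1-\Pi(\ds))$ of $\Pi$ at all
times. So for $N\ge\tau p^{\FP+\eps}$, Lemma \ref{lem:chain}(ii) gives
\[
\mathsf d(N)\le2\,\PP_{\di}(\mathsf H>N)+2(1-\Pi(\ds))\le\zeta_0^2+o(1),
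\]
uniformly in $\di$. This is less than $\zeta_0$ for large $p$. \qed

\subsection{Proof of Theorem \ref{thm:factor}}\label{pf:factor}

Assume that $\eps<\min\{1/4,1/(\ell+1)\}$. We prove the theorem with $O(\eps f)$
in place of $\eps f$, where the implied constant depends only on $\ell$.
Decreasing $\eps$ then gives the statement. The construction has two parameters.
One is a real number $D\in[\eps f,f/2]$, to be chosen at the end. The other is a
constant $\eta>0$, which is sufficiently small in terms of $\ell$ and $\eps$
only. Put
\[
d=\Bigl\lceil\frac{D\log p}{\log(1/\eta)}\Bigr\rceil,\quad
\bar b=\Bigl\lceil\frac f{\ell-1}\Bigr\rceil,\quad
C_0=3+\frac1{\ell-1},\quad M=2+2\sqrt{\frac{C_0\log(1/\eta)}\eps}.
\]
Then $\eta^d\asymp p^{-D}$ and $f+\bar b+1\le C_0f$.

\medskip\noindent\emph{Step 1: the design.}
Take independent vectors $v_j\sim\mathbf N(0,I_d/d)$ and
$e_j\sim\mathbf N(0,I_{n-d}/(n-d))$. Let $X_j$ be the vector $(v_j,\eta e_j)$,
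rescaled to have norm $\sqrt n$. Let $V$ be the matrix with columns $v_j$. Write
$z=(z_1,z_2)$ in the same way, and put $\xi_j=\ip{e_j}{z_2}$. We prove all the
assertions with probability tending to one under the joint law of $X$ and $z$.
Fubini's theorem then gives non-random designs.

By Gaussian tail bounds and Lemma \ref{lem:gauss}(i), with probability tending to
one,
\begin{equation}\label{eq:good}
\begin{gathered}
\|z\|^2\le2n,\qquad \|z_1\|^2\le2d\le\eps^2f\log p,\qquad
\max_j|\xi_j|\le2\sqrt{\log p},\\
\max_{i,j}|\ip{e_i}{e_j}-\mathbf 1_{i=j}|=O\bigl(\sqrt{\log(p)/n}\bigr),\qquad
\max_{|S|\le C_0f}\|V_S\|\le M .
\end{gathered}
\end{equation}
For the last bound, each $S$ fails with probability at most $p^{-2C_0f}$. On this
event, \eqref{eq:RE} holds for any fixed $s_0$ and large $p$, with
$\varrho=\eta^2/(2M^2+2)$. This constant does not depend on $f$ or $D$.

\medskip\noindent\emph{Step 2: proof of (i).}
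This step holds for any normalized design. The $\mathbf N(0,I)$ density is at most
$\det(L_\emptyset)^{1/2}\le2$ times the $\mathbf N(0,L_\emptyset)$ density. So
\eqref{eq:post} gives $\PE_\star w(S)\le2p^{-(u+1)|S|}$ for every $S$, and
$\PE_\star\Pi(\D_k^c)\le4p^{-u(k+1)}$ for large $p$. Markov's inequality, applied
at $0$ and at $k$, gives the first two conditions of $\mathsf E_k$ with
probability tending to one. It also gives $\Pi(\emptyset)\ge1-4p^{-u/2}$. The
third condition involves $O(p^{k+1})$ centered Gaussian variables of variance at
most $n$. Each exceeds its bound with probability at most $2p^{-2(k+1)}$.

\medskip\noindent\emph{Step 3: groups that cancel and fit the noise.}
Let
\[
\alpha=(1+4\eps)D/f\in(0,1),\qquad W=\sqrt{2(1-\alpha)\log p},\qquad
\mathcal J=\{j:W\le\xi_j\le W+1\}.
\]
Given $z$, the $\xi_j$ are independent centered Gaussian variables with variance
$\|z_2\|^2/(n-d)$, which tends to $1$ in probability. Hence
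$|\mathcal J|=p^{\alpha+o(1)}$ with probability tending to one. We condition on
such $z$ and $(e_j)$, which are independent of $V$.

Call $T\subseteq\mathcal J$ a \emph{circuit} if $|T|=f$ and
\[
\Bigl\|f^{-1/2}\sum_{j\in T}v_j\Bigr\|\le\eta^{1+\eps}.
\]
By Lemma \ref{lem:gauss}(ii), a given $f$-subset is a circuit with probability
$q\ge p^{-(1+\eps)D-o(1)}$. Let $Z$ be the number of circuits. For two $f$-subsets
that share $cf$ elements, let $q^2r_c$ be the probability that both are circuits.
Then $r_0=1$. For $c>0$, the proportion of pairs with this overlap is at most
$p^{-c(1+4\eps)D+o(1)}$.

If $c\ge1-\eps$, we use $r_c\le1/q$ and $(1-\eps)(1+4\eps)>1+\eps$. If
$0<c<1-\eps$, the two normalized sums are Gaussian vectors with correlation $c$.
At points $x,x'$ of the unit ball, the ratio of their joint density to the product
of their marginal densities is
\[
(1-c^2)^{-d/2}\exp\Bigl(d\,\frac{2c\ip{x}{x'}-c^2(\|x\|^2+\|x'\|^2)}{2(1-c^2)}\Bigr)
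\le e^{2cd/\eps}.
\]
So $r_c\le p^{cD+o(1)}$ once $\log(1/\eta)\ge2/\eps$. In both cases the overlap
contributes $o(1)$ to $\PE Z^2/(\PE Z)^2$. There are only $f$ positive overlaps.
Thus $Z/\PE Z\to1$ in probability. (A related second moment computation appears
in \cite{gz}.)

\medskip\noindent\emph{Step 4: an isolated circuit.}
Fix $T$, and condition on its being a circuit. Call a set $B$ disjoint from $T$
\emph{dependent} if, for some unit vector $\theta$ supported on $B$, the vector
$V\theta$ is within distance $\eta^{1-\eps}$ of the span of $V_T$. Otherwise call
$B$ \emph{free}. Subsets of free sets are free. We claim that the following two
properties hold with conditional probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $\theta$ is supported on $T$ and vanishes on at least $\eps f$
elements of $T$, then $\|V\theta\|\ge\sqrt\eps\,\|\theta\|/4$.
\item[(b)] For $1\le i\le\bar b+1$, at most $p^{\,i-(1-3\eps)D}$ dependent sets
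$B$ have $|B|=i$ and $\|V_B\|\le M$.
\end{enumerate}

The conditioning involves only $V_T\mathbf 1$. It does not change the law of the
restriction of $V_T$ to $\mathbf 1^\perp$. Since $f$ is fixed and $d\to\infty$,
this restriction has all singular values at least $1/2$ with probability $1-o(1)$.
A vector $\theta$ as in (a) has a component of norm at least
$\sqrt\eps\,\|\theta\|$ in $\mathbf 1^\perp$. So
$\|V\theta\|\ge(\sqrt\eps/2-\eta^{1+\eps})\|\theta\|$, which gives (a).

For (b), take an $(\eta^{1-\eps}/M)$-net of the unit sphere of $\R^B$. Its size
does not depend on $p$. If $B$ is dependent and $\|V_B\|\le M$, then $V$ maps some
point of the net within distance $2\eta^{1-\eps}$ of the span of $V_T$. The matrix
$V_B$ is independent of $V_T$. By Lemma \ref{lem:gauss}(ii), this event has
probability $O((4\eta^{1-\eps})^d)$, which is $O(p^{-(1-2\eps)D})$ once
$\eta^{-\eps}\ge4$. Markov's inequality gives (b).

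The expected number of circuits that violate (a) or (b) is therefore $o(\PE Z)$.
By Step 3, with probability tending to one there is a circuit $T$ that satisfies
both, and \eqref{eq:good} holds. We fix such a circuit and take $\di=T$.

\medskip\noindent\emph{Step 5: the fit of nearby models.}
Rescaling the columns does not change their span. So for $1\le|S|\le C_0f$,
\begin{equation}\label{eq:fit}
\|\Pj_Sz\|=\max_\theta
\frac{\ip{V\theta}{z_1}+\eta\ip{\theta}{\xi}}{\sqrt{\|V\theta\|^2+\eta^2(1+o(1))}},
\end{equation}
where $\theta$ ranges over the unit vectors supported on $S$, and the $o(1)$ is
uniform. Put $\Delta=\eps\sqrt{f\log p}$. Taking $\theta=\mathbf 1_T/\sqrt f$
gives $\|\Pj_Tz\|\ge\sqrt f\,W-\Delta$ for small $\eta$.

Now suppose that $B=S\setminus T$ is free and that $|B|\le\bar b$. The first term
of the numerator in \eqref{eq:fit} contributes at most $\|z_1\|\le\Delta$ to the
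ratio. For the second term there are two cases.
\begin{itemize}
\item If $\|V\theta\|>\eta^{1-\eps/2}$, it contributes at most
$2\eta^{\eps/2}\sqrt{C_0f\log p}\le\Delta$.
\item If $\|V\theta\|\le\eta^{1-\eps/2}$, then $\|\theta_B\|\le\eta^{\eps/2}$,
because $B$ is free. It then contributes at most
$(1+o(1))(\sqrt f\,(W+1)+\Delta)$.
\end{itemize}
The second case cannot occur when $|T\setminus S|\ge\eps f$. Indeed, (a) would give
\[
\|V\theta\|\ge\tfrac14\sqrt{\eps(1-\eta^\eps)}-M\eta^{\eps/2}>\eta^{1-\eps/2}
\]
for small $\eta$. Since $fW^2/2=(f-(1+4\eps)D)\log p$, these bounds and
\eqref{eq:approx} give, for such $S$,
\begin{equation}\label{eq:ratio}
\frac{w(S)}{w(T)}\le
\begin{cases}
p^{\,\ell(f-|S|)+O(\eps f)}&\text{in all cases},\\[2pt]
p^{\,\ell(f-|S|)-(f-D)+O(\eps f)}&\text{if }|T\setminus S|\ge\eps f .
\end{cases}
\end{equation}
These bounds also hold for $S=\emptyset$, whose gain is zero.

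\medskip\noindent\emph{Step 6: the bottleneck.}
Let $m=\lceil\eps f\rceil$ and
\[
\A=\{S:\ |T\setminus S|<m,\ \ S\setminus T\text{ is free},\ \
|S\setminus T|\le\bar b\}.
\]
This set contains $T$ but not $\emptyset$, so $\Pi(\A)\to0$. We sum $w(S)/w(T)$
over the pairs $(S,S\cup\{j\})$ that have exactly one member in $\A$. There are
three kinds.
\begin{enumerate}
\item Suppose that $S\cup\{j\}\in\A$. Then $j\in T$, $|T\setminus S|=m$, and
$S\setminus T$ is free, of some size $i\le\bar b$. For each $i$ there are $O(p^i)$
such pairs. By the second line of \eqref{eq:ratio}, and since $m\le1+\eps f$ and
$\ell>1$, their total is at most $p^{\,\ell-(f-D)+O(\eps f)}$.
\item Suppose that $S\in\A$ and that $(S\setminus T)\cup\{j\}$ is dependent, of
size $i$. By (b) and \eqref{eq:good}, there are $O(p^{\,i-(1-3\eps)D})$ such
pairs, and none unless $i\ge\max\{1,(1-3\eps)D\}$. Each has
$w(S)/w(T)\le p^{\,\ell-\ell i+O(\eps f)}$. Their total is at most
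$p^{\,\ell-(\ell-1)\max(1,D)-D+O(\eps f)}$.
\item Suppose that $S\in\A$, $j\notin T$ and $|S\setminus T|=\bar b$. There are
$O(p^{\bar b+1})$ such pairs. Their total is at most
$p^{\,\ell-(\ell-1)(\bar b+1)+O(\eps f)}\le p^{\,\ell-f+O(\eps f)}$.
\end{enumerate}
Using \eqref{eq:birth} and $ap^\ell=\tau^{-1}p^{o(1)}$, we conclude that
\[
\frac1{\Pi(T)}\sum_j\E_j(\mathbf 1_\A)\le\tau^{-1}p^{-e_D+O(\eps f)},\qquad
e_D=\min\{f-D,\ (\ell-1)\max(1,D)+D\}.
\]
By Lemma \ref{lem:chain}(iii), $\mathsf d(N)\ge2-o(1)$ for all
$N\le\tau p^{\,e_D-O(\eps f)}$. The choice $D=f/(\ell+1)$ gives
$e_D\ge\ell f/(\ell+1)$. The choice $D=\eps f$ gives
$e_D\ge\min(f,\ell-1)-\eps f$. The better of the two proves (ii). \qed

\appendix
\section{Some Gaussian estimates}

\begin{lemma}\label{lem:gauss}
Let $v\sim\mathbf N(0,I_d/d)$.
\begin{enumerate}
\item[(i)] If the $m$ columns of $V$ are independent copies of $v$, then
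$\PP(\|V\|>1+\sqrt{m/d}+x)\le e^{-dx^2/2}$ for all $x>0$.
\item[(ii)] Fix $s\in(0,1)$. Then $\PP(\|v\|\le s)\ge s^d$ for large $d$. If $Q$
is an orthogonal projector whose kernel has bounded dimension, then
$\PP(\|Qv\|\le s)=O((2s)^d)$ as $d\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is \cite[Theorem II.13]{ds}. For (ii), multiply the volume of the ball by
the smallest or the largest value of the density on it. By Stirling's formula, the
first probability is at least $d^{-O(1)}(s^2e^{1-s^2})^{d/2}$. The second is at
most $(es^2d/d')^{d'/2}$, where $d'=d-O(1)$ is the rank of $Q$.
\end{proof}

\end{document}
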